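# A short existence proof for implicit quasivariational inequalities with discontinuous multifunctions, with a corrected concavity assumption

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Kien, Wong and Yao on implicit quasivariational inequalities in normed spaces, after a necessary correction of one hypothesis. Their statement assumes concavity only on each constraint set, and an example in $c_0$ shows that in this form it is false. Their proof uses concavity on a neighborhood of fixed radius of the constraint sets at approximate fixed points. Under this assumption, and their remaining continuity, convexity and coercivity assumptions, we obtain a solution from one application of Brouwer's theorem, one passage to the limit and the minimax theorem.

Keywords: Implicit quasivariational inequality, lower semicontinuity, Hausdorff upper semicontinuity, partition of unity, counterexample.

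Mathematics Subject Classification: 49J40, 49J53, 47J20.

## 1 INTRODUCTION

Throughout, $K$ is a nonempty closed convex subset of a real normed space $X$, and $C$ is a nonempty subset of a Hausdorff topological vector space $Y$. Given multifunctions $\Gamma:K\to2^K$, $\Phi:K\to2^C$ and a function $\psi:K\times C\times K\to\mathbb R$, the implicit quasivariational inequality $IQVI(K,\Gamma,\Phi,\psi)$ asks for $(\hat x,\hat z)\in K\times C$ with

$$\hat x\in\Gamma(\hat x),\qquad \hat z\in\Phi(\hat x),\qquad \psi(\hat x,\hat z,y)\le0\quad\forall y\in\Gamma(\hat x).\tag{1}$$

The choice $\psi(x,z,y)=\langle z,x-y\rangle$ gives the generalized quasivariational inequality of Chan and Pang [3].

Cubiotti and Yao studied (1) with discontinuous $\Phi$, first in finite dimensions [6] and then in Banach spaces [7]. In [7], $\Gamma$ is Hausdorff lower semicontinuous and its values have interior points in the affine hull of $K$. The main theorem of Kien, Wong and Yao [11, Theorem 3.3] dispenses with both requirements and is stated for normed spaces. Its proof treats compact finite-dimensional problems by Michael's selection theorem, and unbounded ones by truncation. It then solves an enlarged problem on every member of a directed family of finite-dimensional subspaces, and passes to the limit first in the subspace and then in the enlargement. Related later results on quasi-equilibrium problems concern compact sets [2, 5] or subsets of $\mathbb R^n$ [4].

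The purpose of this note is to replace that chain of reductions by a single covering argument. One hypothesis has to be corrected. In [11], $\psi(x,z,\cdot)$ is assumed concave only on $\Gamma(x)$, and **with this wording the theorem is false** (Example 3.1). The proof in [11] needs concavity on an enlargement of $\Gamma(x)$. We assume no more than that proof needs (Remark 3.1), and we keep all the other hypotheses and the conclusion. The corrected condition is automatic if $\psi(x,z,\cdot)$ is concave on $K$, so it costs nothing for generalized quasivariational inequalities.

The ingredients of our argument are known. Closest to it is the approximation method for abstract economies of Tan and Yuan [12], who follow Tulcea: enlarge the constraints by an open neighborhood of zero, then shrink the neighborhood. Such enlargements also appear in [11]. Imposing the inequality only at fixed points of the constraint map is a standard device in that theory; see Yannelis and Prabhakar [13]. The partition of unity argument is Browder's [1], and adjoining finitely many points to a coercivity set is familiar from noncompact KKM theory [10]. The contribution here is to apply these devices directly to (1), which makes all the intermediate existence theorems unnecessary, and to give the counterexample.

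Section 2 fixes notation and collects elementary facts. Section 3 contains the theorem, its proof and the counterexample.

## 2 PRELIMINARIES

Let $B$ be the open unit ball of $X$ and $d(y,A)=\inf_{a\in A}\|y-a\|$. Open subsets of $K$ are understood in the relative topology. The multifunction $\Gamma$ is *lower semicontinuous* if $\{x\in K:\Gamma(x)\cap V\ne\emptyset\}$ is open for every open $V\subset X$. It is *Hausdorff upper semicontinuous* if, for every $x\in K$ and $\eta>0$, one has $\Gamma(x')\subset\Gamma(x)+\eta B$ for all $x'\in K$ near $x$. For $x,y\in K$ and $\epsilon>0$ we write

$$r(x)=d(x,\Gamma(x)),\qquad H_\epsilon(x)=K\cap(\Gamma(x)+\epsilon B),\qquad f(x,y)=\inf_{z\in\Phi(x)}\psi(x,z,y).$$

The value $f(x,y)=-\infty$ is allowed. Note that $H_\epsilon(x)$ is convex whenever $\Gamma(x)$ is, and that $x\in H_\epsilon(x)$ means $r(x)<\epsilon$.

**PROPOSITION 2.1** *Let $\Gamma$ have nonempty values, and let $\epsilon>0$.*

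*(a) If $\Gamma$ is lower semicontinuous, then $\{x\in K:y\in H_\epsilon(x)\}$ is open for each $y\in K$. Moreover, if $x_n\to x$ in $K$ and $y\in\Gamma(x)$, there are $y_n\in\Gamma(x_n)$ with $y_n\to y$.*

*(b) If $\Gamma$ is Hausdorff upper semicontinuous, then $\{x\in K:r(x)>\epsilon\}$ is open.*

*Proof* (a) The set consists of those $x$ for which $\Gamma(x)$ meets the open ball $y+\epsilon B$. If $y\in\Gamma(x)$, it is a neighborhood of $x$ for every $\epsilon$, so $d(y,\Gamma(x_n))\to0$.

(b) If $\|x'-x\|<\eta$ and $\Gamma(x')\subset\Gamma(x)+\eta B$, then $r(x')\ge r(x)-2\eta$. $\square$

Besides Brouwer's fixed point theorem we need only the classical minimax theorem, which serves the same purpose here as in [11].

**PROPOSITION 2.2** (Fan [9, Theorem 2]) *Let $Z$ be a nonempty compact convex subset of a Hausdorff topological vector space and $W$ a nonempty convex subset of a vector space. If $g:Z\times W\to\mathbb R$ is lower semicontinuous and convex in the first variable and concave in the second, then*

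$$\min_{z\in Z}\sup_{y\in W}g(z,y)=\sup_{y\in W}\min_{z\in Z}g(z,y).$$

## 3 EXISTENCE RESULTS

The hypotheses below are numbered as in [11, Theorem 3.3]. Only (vi) differs.

**THEOREM 3.1** *Let $K_1\subset K_2$ be nonempty compact subsets of $K$, with $K_1$ finite-dimensional, and let $\gamma>0$. Suppose that:*

*(i) $\Gamma$ is lower semicontinuous and Hausdorff upper semicontinuous, and its values are nonempty, closed and convex;*

*(ii) every value of $\Gamma$ meets $K_1$;*

*(iii) the values of $\Phi$ are nonempty, compact and convex;*

*(iv) $\{(x,y)\in K\times K:f(x,y)\le0\}$ is closed;*

*(v) $\psi(x,z,x)=0$ whenever $x\in K$ and $z\in\Phi(x)$;*

*(vi) $\psi(x,z,\cdot)$ is concave on $H_\gamma(x)$ whenever $x\in K$, $r(x)<\gamma$ and $z\in\Phi(x)$;*

*(vii) $\psi(x,\cdot,y)$ is lower semicontinuous and convex on $\Phi(x)$ whenever $x\in K$ and $y\in\Gamma(x)$;*

*(viii) if $x\in K\setminus K_2$ and $r(x)\le\gamma$, then $f(x,y)>0$ for some $y\in\Gamma(x)\cap K_1$.*

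*Then $IQVI(K,\Gamma,\Phi,\psi)$ has a solution in $K_2\times C$.*

*Proof* We first find approximate solutions.

**LEMMA 3.1** *For each $\epsilon\in(0,\gamma]$ there is $x\in K_2$ such that $r(x)\le\epsilon$ and $f(x,y)\le0$ for all $y\in\Gamma(x)$.*

*Proof* Suppose that there is no such point. For $y\in K$ put

$$U_y=\{x\in K:y\in H_\epsilon(x)\}\cap\{x\in K:\ r(x)>\epsilon\ \text{ or }\ f(x,y)>0\}.$$

These sets are open by Proposition 2.1 and (iv).

By our supposition, each $x\in K_2$ lies in $U_y$ for some $y\in\Gamma(x)$. Hence there is a finite set $A\subset K$ such that the sets $U_y$, $y\in A$, cover $K_2$. Each $x\in K\setminus K_2$ lies in $U_y$ for some $y\in\Gamma(x)\cap K_1$: use (ii) if $r(x)>\epsilon$, and (viii) otherwise. So the sets $U_y$, $y\in K_1\cup A$, cover all of $K$.

The set $D=\operatorname{co}(K_1\cup A)\subset K$ is the convex hull of a finite-dimensional compact set, so it is compact. Cover it by $U_{y_1},\dots,U_{y_m}$ with $y_i\in K_1\cup A$, and take a continuous partition of unity $\lambda_1,\dots,\lambda_m$ on $D$ subordinate to this cover. By Brouwer's theorem there is $x\in D$ with

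$$x=\sum_{i\in I}\lambda_i(x)\,y_i,\qquad I=\{i:\lambda_i(x)>0\}.$$

For $i\in I$ we have $x\in U_{y_i}$, so $y_i\in H_\epsilon(x)$. By convexity $x\in H_\epsilon(x)$, that is, $r(x)<\epsilon$. The definition of $U_{y_i}$ now forces $f(x,y_i)>0$ for all $i\in I$. For any $z\in\Phi(x)$, conditions (v) and (vi) give

$$0=\psi(x,z,x)\ge\sum_{i\in I}\lambda_i(x)\,\psi(x,z,y_i)\ge\sum_{i\in I}\lambda_i(x)\,f(x,y_i)>0.$$

This contradiction proves the lemma.

Let $x_n\in K_2$ be given by Lemma 3.1 for $\epsilon=\gamma/n$. Along a subsequence, $x_n\to\hat x\in K_2$. Proposition 2.1(b) gives $r(\hat x)=0$, so $\hat x$ belongs to the closed set $\Gamma(\hat x)$. For $y\in\Gamma(\hat x)$, choose $y_n\in\Gamma(x_n)$ with $y_n\to y$. Then $f(x_n,y_n)\le0$, and (iv) yields $f(\hat x,y)\le0$.

Finally, by (iii), (vi) and (vii), Proposition 2.2 applies to $\psi(\hat x,\cdot,\cdot)$ on $\Phi(\hat x)\times\Gamma(\hat x)$. Thus

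$$\min_{z\in\Phi(\hat x)}\ \sup_{y\in\Gamma(\hat x)}\psi(\hat x,z,y)=\sup_{y\in\Gamma(\hat x)}f(\hat x,y)\le0.$$

If $\hat z$ attains the minimum, then $(\hat x,\hat z)$ satisfies (1). $\square$

**Remark 3.1** In place of (vi), the statement in [11] has

(vi$_0$) $\psi(x,z,\cdot)$ is concave on $\Gamma(x)$ whenever $x\in K$ and $z\in\Phi(x)$.

However, step $(a_5)$ of the proof in [11] checks the hypotheses of a finite-dimensional theorem for the constraint map

$$x\mapsto\{y\in K\cap S:d(y,\Gamma(x))\le1/j\}.$$

Here $1/j<\gamma$, and $S$ is an arbitrary finite-dimensional subspace containing $K_1$. That step requires $\psi(x,z,\cdot)$ to be concave on this larger set whenever $x\in K\cap S$, $r(x)\le1/j$ and $z\in\Phi(x)$. Any given point and segment lie in a common $S$, so the requirement implies (vi) with $1/j$ in place of $\gamma$. Condition (viii) persists when $\gamma$ is decreased. Theorem 3.1 therefore covers all data for which that step is valid, even for a single $j$.

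The next example shows that no proof is possible under (vi$_0$) alone. The map $s$ in it is taken from Dieudonné's counterexample to Peano's theorem in $c_0$ [8].

**Example 3.1** Let $K=X=c_0$ with the supremum norm, and let subscripts denote coordinates. Take $Y=\mathbb R$, $C=\{0\}$, $\Phi\equiv\{0\}$, $K_1=K_2=\{0\}$ and any $\gamma>0$. Define $s:c_0\to c_0$, $\Gamma$ and $\psi$ by

$$s(x)_k=\sqrt{|x_k|}+\frac1k\quad(k\ge1),\qquad \Gamma(x)=\{t\,s(x):0\le t\le1\},$$

$$\psi(x,z,y)=\begin{cases}y_1&\text{if }x=0,\\ 0&\text{if }x\ne0,\ y=x,\\ 1&\text{if }x\ne0,\ y\ne x.\end{cases}$$

Then (i)–(v), (vi$_0$), (vii) and (viii) hold, but (1) has no solution.

We first show that $0$ is the only fixed point of $\Gamma$. If $x=t\,s(x)$ with $t>0$, then $x_k>0$ and $x_k\ge t\sqrt{x_k}$. Hence $x_k\ge t^2$ for all $k$, which is impossible in $c_0$.

Now we check the hypotheses.

- The values of $\Gamma$ are compact segments containing $0$, and $\|s(x)-s(x')\|\le\|x-x'\|^{1/2}$. This gives (i) and (ii).
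- Conditions (iii), (v) and (vii) are immediate.
- The set in (iv) is the union of the diagonal and $\{0\}\times\{y:y_1\le0\}$, so it is closed.
- The function $\psi(0,z,\cdot)$ is linear. For $x\ne0$ we have $x\notin\Gamma(x)$, so $\psi(x,z,\cdot)\equiv1$ on $\Gamma(x)$. This gives (vi$_0$).
- For $x\ne0$ we have $0\in\Gamma(x)\cap K_1$ and $f(x,0)=1$. This gives (viii).

A solution of (1) would have $\hat x=0$. But $s(0)\in\Gamma(0)$ and $\psi(0,0,s(0))=1>0$, so there is none.

In conclusion, [11, Theorem 3.3] fails as stated even in a Banach space, and it holds once (vi$_0$) is replaced by (vi). The radius in (vi) cannot be allowed to depend on $x$: in Example 3.1, $\psi(0,z,\cdot)$ is linear on $K$, and for $x\ne0$ the function $\psi(x,z,\cdot)$ is constant on the neighborhood $H_{r(x)}(x)$ of $\Gamma(x)$. The finite-dimensional Theorems 3.1 and 3.2 of [11], which have weaker continuity assumptions, are neither used nor reproved here.
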